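# POLYNOMIAL-TIME RANK REDUCTION FOR SPARSE LINEAR MATRIX INEQUALITIES TO WITHIN A CONSTANT FACTOR OF THE TREEWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the rank of a given solution of a sparse linear matrix inequality (LMI) can be reduced in polynomial time. Madani, Sojoudi, Fazelnia and Lavaei obtain rank at most $t+1$ from a tree decomposition of width $t$ of the sparsity graph. With the best known polynomial-time decompositions, this gives rank $O(\tau\sqrt{\log(2\tau)})$, where $\tau$ is the treewidth plus one. Decompositions of width $O(\tau)$ cannot be found in polynomial time unless $\mathrm{P}=\mathrm{NP}$. We show that rank $O(\tau)$ is nevertheless attainable. Starting from any feasible point, real or complex, a deterministic algorithm produces a solution of rank at most $10^6\tau$ using polynomially many arithmetic operations and matrix factorizations. In the bit model, it achieves the same rank and meets the constraints to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. The main ingredient is a polynomial-time construction of a tree decomposition in which every torso has $O(\tau^2)$ vertices and edges after $O(\tau)$ vertices are deleted.

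**1. Introduction.** Let $\mathbb{F}$ be $\mathbb{R}$ or $\mathbb{C}$, and let $\mathbb{F}_n$ be the space of $n\times n$ Hermitian matrices over $\mathbb{F}$. We consider the LMI problem

$$\text{find }\ \mathbf{X}\in\mathbb{F}_n\quad\text{subject to}\quad \operatorname{trace}\{\mathbf{M}_i\mathbf{X}\}\le a_i\ \ (i=1,\dots,p),\qquad \mathbf{X}\succeq0, \tag{1.1}$$

where $\mathbf{M}_i\in\mathbb{F}_n$ and $a_i\in\mathbb{R}$. Its *sparsity graph* $\mathcal{G}$ has the vertices $1,\dots,n$, and two distinct vertices are adjacent if some $\mathbf{M}_i$ is nonzero in the corresponding position. As in [1], a feasible point $\mathbf{X}^{\rm ref}$ is assumed to be available. The task is to replace it efficiently by a feasible point of low rank.

**1.1. Low-Rank Completions and Treewidth.** Every positive semidefinite matrix that agrees with $\mathbf{X}^{\rm ref}$ on the diagonal and on the edges of $\mathcal{G}$ solves (1.1). Building on chordal completion theory [2], Laurent and Varvitsiotis [3] showed that some such matrix has rank at most $\operatorname{tw}(\mathcal{G})+1$, where $\operatorname{tw}$ denotes treewidth. Madani, Sojoudi, Fazelnia and Lavaei [1, Theorem 4.2(b)] attained this bound by convex optimization. From a positive-definite $\mathbf{X}^{\rm ref}$ and a tree decomposition of width $t$, they construct a semidefinite program each of whose solutions yields rank at most $t+1$.

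What this achieves in polynomial time depends on the decomposition that can be found. Write $\tau=\operatorname{tw}(\mathcal{G})+1$. The best known polynomial-time algorithm for general graphs, due to Feige, Hajiaghayi and Lee [4], gives width $O(\tau\sqrt{\log(2\tau)})$. To our knowledge, this is also the best rank guarantee in terms of $\tau$ previously available in polynomial time. Width $O(\tau)$ can be obtained in time exponential in $\tau$ [5]. However, approximating treewidth within any constant factor is hard. This was shown under the small-set expansion conjecture in [6], and Bonnet [7] recently proved NP-hardness. Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time choice of decomposition turns the guarantee $t+1$ into $O(\tau)$.

Several methods need no decomposition, but their bounds are not controlled by $\tau$. The Barvinok–Pataki reduction [8, 9] gives a rank of the order of the square root of the number of constraints. Randomized rounding [10] gives a rank that is logarithmic in that number but polynomial in the inverse accuracy. The bound of [1, Theorem 6.4] depends on the minimum semidefinite rank. When applied to $\mathcal{G}$ itself, it is trivial for a chain of triangles joined at vertices, although this graph has treewidth two.

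**1.2. Rank Reduction Without a Narrow Decomposition.** Our main result, Theorem 4.3, reduces any feasible point of (1.1) to rank at most

$$10^6\,(\operatorname{tw}(\mathcal{G})+1)$$

in polynomial time. The output is exactly feasible in real arithmetic with matrix factorizations. In the bit model it is feasible to accuracy $\varepsilon$, at a cost polynomial in $\log(1/\varepsilon)$. No tree decomposition is supplied, and $\mathbf{X}^{\rm ref}$ may be singular. The linear dependence on treewidth is optimal, since the LMI that fixes $\mathbf{X}=\mathbf{I}_n$ entry by entry has treewidth $n-1$. The improvement is asymptotic, and the constant has not been optimized. It concerns the rank that can be reached efficiently and does not lower the existence bound of [3].

The idea is to allow large bags, provided that few entries in each bag must be preserved. Three known facts make such bags harmless:

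- A set of $m$ constraints can be met with rank at most $\sqrt{2m}$ [8, 9].
- A vertex adjacent to all others adds at most one to the rank [3].
- Completions can be glued along fully specified blocks without exceeding the largest of their ranks [2, 3].

The new part is Theorem 3.5, which finds a suitable decomposition in polynomial time. Its proof combines the recursion of Robertson and Seymour [11] with spreading metrics [12], region growing [13, 14] and a round-or-cut loop in the manner of [15]. Growing regions from heavy seeds, so that the loss is logarithmic only in the number of seeds, also appears in [16]. Region growing may cut more than $O(\tau)$ vertices. We show that when it is needed, the cut vertices are spread so thinly that they create only $O(\tau^2)$ constraints.

**1.3. Two Illustrative Examples.**

EXAMPLE 1. Let $\mathcal{G}$ be a cubic expander on $n$ vertices. Each of its tree decompositions has a bag of size $\Omega(n)$. Yet only $4n$ entries of $\mathbf{X}^{\rm ref}$ need to be preserved, so rank at most $\sqrt{8n}$ can be reached. Thus a part of the graph that is difficult to cut need not be cut if it is sparse.

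EXAMPLE 2. Take many disjoint copies of this expander, and add $a$ vertices adjacent to all other vertices. The treewidth is $\Omega(n+a)$, and the Barvinok–Pataki bound grows with the number of copies. One may instead set aside the $a$ added vertices, reduce the rank of each copy separately, and glue the results. This gives rank at most $a+\sqrt{8n}$.

**2. Notations and Definitions.** Graphs are finite, simple and nonempty. For a vertex set $C$, the set $\mathcal{N}(C)$ consists of the vertices outside $C$ that have a neighbor in $C$. For a vector $x$ indexed by vertices, $x(C)=\sum_{v\in C}x_v$. The symbols $(\cdot)^*$, $\|\cdot\|_F$ and $\|\cdot\|_*$ stand for the conjugate transpose, the Frobenius norm and the nuclear norm. A *matrix factorization* means an eigenvalue decomposition, a singular value decomposition or a positive semidefinite square root.

DEFINITION 2.1 (Tree decomposition). *A tree decomposition of $\mathcal{G}$ is a tree $\mathcal{T}$ whose nodes $k$ carry vertex sets $V_k$, called bags. Every vertex and every edge of $\mathcal{G}$ must lie in a bag, and the bags containing any given vertex must form a subtree. The width is $\max_k|V_k|-1$, and $\operatorname{tw}(\mathcal{G})$ is the least possible width. The torso of $V_k$ is the subgraph induced by $V_k$, with $V_j\cap V_k$ made into a clique for every neighbor $j$ of $k$ in $\mathcal{T}$.*

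DEFINITION 2.2 (Marked decomposition). *A marked decomposition is a tree decomposition with a set $A_k\subseteq V_k$ of marked vertices in each bag. Let $m_k$ be the number of ordered pairs of vertices of $V_k\setminus A_k$ that are equal or adjacent in the torso. Define*

$$\operatorname{cost}(\mathcal{T})=\max_k\big(|A_k|+\sqrt{2m_k}\big).$$

If all vertices are marked, the cost is the width plus one. Example 1 shows that the cost can be far smaller than the treewidth.

**3. Connection Between Cost and Treewidth.** This section constructs a marked decomposition of cost $O(\operatorname{tw}(\mathcal{G})+1)$, one bag at a time. Until Theorem 3.5, fix a graph $\mathcal{H}$ with vertex set $V$, an arbitrary positive integer $\tau$, and a set $S\subseteq V$ with $|S|=K$, where

$$K=4\cdot10^5\,\tau,\qquad \ell=\lceil\log_2(2K+1)\rceil .$$

Note that $\ell\ge20$ and $2^\ell\le4K+2\le4|V|+2$.

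DEFINITION 3.1 (Split). *Let $A,D\subseteq V$ be disjoint, with $S\subseteq A$. Two vertices of $D$ are linked if they are equal, adjacent, or both in $\mathcal{N}(R)$ for some component $R$ of $\mathcal{H}-(A\cup D)$. Let $m$ be the number of ordered linked pairs. The pair $(A,D)$ is a split if*

1. *$|\mathcal{N}(R)|<K$ for every component $R$ of $\mathcal{H}-(A\cup D)$, and*
2. *$|A|+\sqrt{2m}\le10^6\tau$.*

DEFINITION 3.2 (Spread length function). *A length function is a nonnegative vector $x\in\mathbb{Q}^V$ with $x(V)\le\tau$. Give each edge $(u,v)$ the length $x_u+x_v$. Let $d$ be the resulting shortest-path distance, and let $B(u,h)=\{v:d(u,v)\le h\}$. Define the weights*

$$w_v=\frac{x_v}{2\tau}+\frac{\mathbf{1}_S(v)}{2K},\qquad\text{so that}\quad w(V)\le1. \tag{3.1}$$

*A vertex $s\in S$ is dense if $w(B(s,1/30))\ge1/\ell$. The length function is spread if more than $K/6$ vertices of $S$ are not dense.*

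LEMMA 3.3. *There is a deterministic polynomial-time algorithm that returns a split, returns a spread length function, or correctly reports that $\operatorname{tw}(\mathcal{H})\ge\tau$.*

*Proof.* Consider the following convex quadratic program in the variables $x_v$ and $y_{sv}$, where $s\in S$ and $v\in V$:

$$\begin{aligned}
\text{minimize}\quad&\sum_{s,s'\in S}y_{ss'}^2\\
\text{subject to}\quad&x\ge0,\quad x(V)\le\tau,\quad 0\le y_{sv}\le1,\quad y_{ss}=0,\\
&|y_{su}-y_{sv}|\le x_u+x_v\quad\text{for every }s\in S\text{ and every edge }(u,v).
\end{aligned}\tag{3.2}$$

Summing along paths shows that every feasible point satisfies $y_{sv}\le d(s,v)$. The algorithm repeats the following round.

1. Solve (3.2), together with all inequalities added so far. This can be done exactly in polynomial time [17]. If the program is infeasible, report $\operatorname{tw}(\mathcal{H})\ge\tau$. If the solution $x$ is spread, return it.
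2. Otherwise, the set $S_0$ of dense vertices has at least $5K/6$ elements. Choose a maximal set $Q\subseteq S_0$ whose pairwise distances exceed $1/15$. For each $s\in S_0$, choose $\pi(s)\in Q$ with $d(s,\pi(s))\le1/15$.
3. For every map $\chi:Q\to\{0,1\}$, put $P_i=\{s\in S_0:\chi(\pi(s))=i\}$ for $i=0,1$. By maximum flow, compute a smallest set $J\subseteq V$ that meets every path from $P_0$ to $P_1$. If $|J|<\min\{|P_0|,|P_1|\}$, return $(S\cup J,\varnothing)$.
4. If no map succeeds, add to (3.2) the inequality
$$\sum_{s\in S_0}y_{s,\pi(s)}\ge K/14. \tag{3.3}$$

*A returned pair is a split.* A component $R$ of $\mathcal{H}-(S\cup J)$ cannot have neighbors in both $P_0\setminus J$ and $P_1\setminus J$. Hence $\mathcal{N}(R)\subseteq(S\setminus P_i)\cup J$ for some $i$, and this set has fewer than $K$ elements. Moreover, $m=0$ and $|S\cup J|\le3K/2\le10^6\tau$.

*The report is correct.* Suppose that $\operatorname{tw}(\mathcal{H})<\tau$. By the standard separator property of treewidth [18], there is a set $Z$ with $|Z|\le\tau$ such that each component of $\mathcal{H}-Z$ contains at most $K/2$ vertices of $S$.

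Partition $V$ into these components and the single vertices of $Z$. Some union of parts contains between $K/3$ and $2K/3$ vertices of $S$. Indeed, either one part contains at least $K/3$ of them, or parts can be collected until this number is first reached. We thus obtain a coloring $\sigma:V\to\{0,1\}$ in which each color appears at least $K/3$ times on $S$, and every edge with differently colored ends meets $Z$. The point

$$x=\mathbf{1}_Z,\qquad y_{sv}=|\sigma(s)-\sigma(v)| \tag{3.4}$$

is feasible for (3.2). We claim that it also satisfies every added inequality.

Consider a round that reaches Step 4, and let $M=\{s\in S_0:\sigma(s)\ne\sigma(\pi(s))\}$. Take for $\chi$ the restriction of $\sigma$ to $Q$. A path from $P_0$ to $P_1$ either has an end in $M$ or has ends of different colors, so it meets $Z\cup M$. Also,

$$|P_i|\ge K/3-K/6-|M|\qquad(i=0,1).$$

Since this map did not succeed, $\tau+|M|\ge K/6-|M|$. Therefore $|M|\ge K/12-\tau/2\ge K/14$, which is (3.3) at the point (3.4). It follows that the program never becomes infeasible.

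*The running time is polynomial.* The balls $B(q,1/30)$ with $q\in Q$ are disjoint and have weight at least $1/\ell$ each. Thus $|Q|\le\ell$, and Step 3 examines at most $4|V|+2$ maps.

Let $y$ and $y'$ be the $S\times S$ parts of the solutions in two consecutive rounds. The feasible set only shrinks, so the optimality of $y$ gives $\langle y,y'-y\rangle\ge0$. The left side of (3.3) is a sum of at most $K$ distinct variables. It is at most $K/15$ at $y$ and at least $K/14$ at $y'$. By the Cauchy–Schwarz inequality,

$$\|y'\|^2-\|y\|^2\ge\|y'-y\|^2\ge K/210^2 .$$

The objective never exceeds $K^2$, so there are $O(K)$ rounds. The coefficients of each added inequality have $O(\log K)$ bits. □

LEMMA 3.4. *Given a spread length function, a split can be computed in deterministic polynomial time.*

*Proof.* For a nonempty set $Q\subseteq V$ and a real number $h$, partition $V$ into

$$\begin{aligned}
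\operatorname{In}(Q,h)&=\{v:d(Q,v)+x_v<h\},\\
\operatorname{Cut}(Q,h)&=\{v:|d(Q,v)-h|\le x_v\},\\
\operatorname{Out}(Q,h)&=\{v:d(Q,v)-x_v>h\}.
\end{aligned}$$

No edge joins $\operatorname{In}(Q,h)$ to $\operatorname{Out}(Q,h)$, because an edge $(u,v)$ has length $x_u+x_v$. For each $v$, the values of $h$ with $v\in\operatorname{Cut}(Q,h)$ form an interval of length at most $2x_v$. As $h$ varies, only $O(|V|)$ different partitions occur, so they can all be examined.

*Step 1: Choice of a scale.* Put $\rho_1=1/(30\cdot21)$ and $\rho_2=\rho_1/21$. Divide the non-dense vertices $s\in S$ into two classes according to whether $w(B(s,\rho_1))\ge1/\ell^2$. Let $S'$ be a largest class, so that $|S'|\ge K/12$. Set

$$(\rho,\beta,\theta)=\begin{cases}(\rho_1,\ 1/\ell^2,\ 1/\ell)&\text{if this inequality holds on }S',\\(\rho_2,\ 1/(2K),\ 1/\ell^2)&\text{otherwise.}\end{cases}$$

Since $w_s\ge1/(2K)$ for $s\in S$, in both cases

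$$w(B(s,\rho))\ge\beta\quad\text{and}\quad w(B(s,21\rho))\le\theta\qquad(s\in S'). \tag{3.5}$$

Define $\lambda=2\ln(1+1/\beta)/\rho$. The inequalities $\ln(1+\ell^2)\le2\ln(1+\ell)\le2\sqrt{\ell}$ and $\ln(1+2K)\le\ell$ show that in both cases

$$\lambda^2\theta\le16/\rho^2 . \tag{3.6}$$

In addition, $\theta\le1/20$ and $1/\rho\le13230$.

*Step 2: Separating a neighborhood of $S'$.* The integral of $|\operatorname{Cut}(S',h)|$ over $h$ is at most $2\tau$. Choose $h_0\in[0,\rho]$ so that $J_0=\operatorname{Cut}(S',h_0)$ satisfies

$$|J_0|\le2\tau/\rho\le26460\,\tau<K/12. \tag{3.7}$$

Let $U=\operatorname{In}(S',h_0)$ and $O=\operatorname{Out}(S',h_0)$. Then $S'\cap O=\varnothing$, and

$$d(S',v)+x_v<\rho\qquad(v\in U). \tag{3.8}$$

*Step 3: Partitioning $U$.* Choose a maximal set $\{q_1,\dots,q_b\}\subseteq S'$ whose pairwise distances exceed $2\rho$. The balls $B(q_i,\rho)$ are disjoint, and their weights $g_i$ are at least $\beta$. Starting with $U_1=U$, we choose radii $h_i\in[3\rho,4\rho]$ in turn and define

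$$C_i=U_i\cap\operatorname{In}(q_i,h_i),\qquad J_i=U_i\cap\operatorname{Cut}(q_i,h_i),\qquad U_{i+1}=U_i\cap\operatorname{Out}(q_i,h_i).$$

The radius can be chosen so that

$$|J_i|\le\lambda\big(\tau g_i+x(C_i\cup J_i)\big). \tag{3.9}$$

To see this, consider the continuous piecewise linear function

$$\varphi(h)=\tau g_i+\frac12\int_{-\infty}^{h}|U_i\cap\operatorname{Cut}(q_i,z)|\,dz .$$

It satisfies

$$\tau g_i\le\varphi(h)\le\tau g_i+x\big(U_i\setminus\operatorname{Out}(q_i,h)\big)\le\tau(g_i+1).$$

Hence $\ln\varphi$ increases by at most $\ln(1+1/\beta)$ on $[3\rho,4\rho]$. At some point of this interval other than a breakpoint, we therefore have

$$|U_i\cap\operatorname{Cut}(q_i,h)|=2\varphi'(h)\le\lambda\varphi(h),$$

which gives (3.9). The algorithm takes the radius that minimizes $|J_i|/(\tau g_i+x(C_i\cup J_i))$.

By (3.8) and the maximality of the set of centers, each $v\in U$ satisfies $d(q_i,v)+x_v<3\rho$ for some $i$. Thus the sets $C_i$ and $J_i$ with $i\ge1$ partition $U$. There is no edge between $C_i$ and $C_j$ for $i<j$, since $C_j\subseteq\operatorname{Out}(q_i,h_i)$. Finally, $x_v<\rho$ on $U$, and so

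$$C_i\cup J_i\cup(\mathcal{N}(C_i)\cap U)\subseteq B(q_i,5\rho). \tag{3.10}$$

For the last of these three sets, note that a vertex $v\in U$ adjacent to $u\in C_i$ satisfies $d(q_i,v)\le d(q_i,u)+x_u+x_v<5\rho$.

The algorithm returns

$$A=S\cup J_0,\qquad D=(J_1\cup\dots\cup J_b)\setminus S .$$

Every component of $\mathcal{H}-(A\cup D)$ lies in $O$ or in a single $C_i$. A component in $O$ has no neighbor in $U$, and hence none in $D$.

*Step 4: Counting linked pairs.* Summing (3.9) over all $i$ gives $|D|\le2\lambda\tau$. By (3.8) and (3.10), linked vertices are at distance at most $10\rho$.

Fix $u\in D$, and choose $s\in S'$ with $d(s,u)<\rho$. Let $I$ be the set of indices $i\ge1$ for which $J_i$ contains a vertex linked to $u$. For $i\in I$ we have $d(s,q_i)\le16\rho$, so $B(q_i,5\rho)\subseteq B(s,21\rho)$. The balls $B(q_i,\rho)$ are pairwise disjoint, and so are the sets $C_i\cup J_i$. It follows from (3.9), (3.5) and $x_v\le2\tau w_v$ that

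$$\sum_{i\in I}|J_i|\le\lambda\Big(\tau\,w(B(s,21\rho))+x(B(s,21\rho))\Big)\le3\lambda\theta\tau .$$

This bounds the number of vertices linked to $u$. By (3.6),

$$m\le6\lambda^2\theta\tau^2\le96\,\tau^2/\rho^2 . \tag{3.11}$$

Consequently,

$$|A|+\sqrt{2m}\le K+2\tau/\rho+14\tau/\rho\le611680\,\tau<10^6\tau.$$

*Step 5: Counting neighbors.* Let $R$ be a component of $\mathcal{H}-(A\cup D)$. If $R\subseteq O$, then $\mathcal{N}(R)\subseteq(S\setminus S')\cup J_0$. This set has fewer than $K$ elements by (3.7).

If $R\subseteq C_i$, each neighbor of $R$ belongs to $J_0$, $S\cap U$ or $D$. The neighbors in $S\cap U$ lie in $B(q_i,5\rho)$, so (3.1) and (3.5) bound their number by $2K\theta\le K/10$. The neighbors in $D$ are pairwise linked, so there are at most $\sqrt m\le10\tau/\rho$ of them. Therefore

$$|\mathcal{N}(R)|\le12\tau/\rho+K/10\le198760\,\tau<K .$$

Both conditions of Definition 3.1 hold. □

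THEOREM 3.5. *There is a deterministic polynomial-time algorithm that, given a graph $\mathcal{G}$ on $n$ vertices, computes a marked decomposition $\mathcal{T}$ with at most $n$ bags such that*

$$\operatorname{cost}(\mathcal{T})\le10^6\,(\operatorname{tw}(\mathcal{G})+1).$$

*Proof.* Fix $\tau$, and let $K=4\cdot10^5\tau$. The following recursive procedure receives a nonempty vertex set $C$ with $|\mathcal{N}(C)|<K$. It decomposes the subgraph $\mathcal{H}$ induced by $C\cup\mathcal{N}(C)$ so that the root bag contains $\mathcal{N}(C)$.

If $\mathcal{H}$ has at most $K$ vertices, use a single bag and mark all of its vertices. Otherwise, extend $\mathcal{N}(C)$ to a set $S$ of $K$ vertices of $\mathcal{H}$, and apply Lemmas 3.3 and 3.4. If $\operatorname{tw}(\mathcal{H})\ge\tau$ is reported, abandon this value of $\tau$. If a split $(A,D)$ is returned, create the root bag $A\cup D$ with the marked set $A$. Then call the procedure on each component $R$ of $\mathcal{H}-(A\cup D)$, and attach the resulting roots to this bag.

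Each such $R$ lies in $C$, so its neighborhoods in $\mathcal{G}$ and $\mathcal{H}$ coincide. This neighborhood has fewer than $K$ vertices and lies in both the new bag and the root bag for $R$. By induction, the result is a tree decomposition of $\mathcal{H}$.

Every call places a vertex of $C$ in its root bag and removes that vertex from the arguments of its descendants. Calls in different branches have disjoint arguments. Hence there are at most $n$ calls.

The bag $A\cup D$ meets its parent in $\mathcal{N}(C)\subseteq A$, and it meets its children in the sets $\mathcal{N}(R)$. The pairs counted in Definition 2.2 are therefore exactly the linked pairs of the split. Thus the cost is at most $10^6\tau$.

Run the procedure on the whole vertex set of $\mathcal{G}$ for $\tau=1,2,\dots$, and stop at the first success. Since subgraphs of $\mathcal{G}$ have treewidth at most $\operatorname{tw}(\mathcal{G})$, this happens no later than $\tau=\operatorname{tw}(\mathcal{G})+1$. □

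Theorem 3.5 is compatible with the hardness result of [7], because the cost is not an upper bound on the treewidth.

**4. Low-Rank Solutions via Marked Decompositions.** Let $\mathcal{T}$ be a marked decomposition of the sparsity graph of (1.1). For each bag, let $\mathcal{P}_k$ consist of the pairs $(u,v)\in V_k\times V_k$ that are equal, are adjacent in the torso, or contain a marked vertex. The following semidefinite program has one independent block for each bag.

**Optimization D:** *Given $\mathbf{X}^{\rm ref}\succeq0$ and weight matrices $\mathbf{T}_k\in\mathbb{F}_{|V_k|}$, consider the problem*

$$\begin{aligned}
\text{minimize}\quad&\sum_k\operatorname{trace}\{\mathbf{T}_k\mathbf{Y}_k\}\\
\text{subject to}\quad&(\mathbf{Y}_k)_{uv}=X^{\rm ref}_{uv}\quad\text{for all }k\text{ and }(u,v)\in\mathcal{P}_k,\\
&\mathbf{Y}_k\succeq0\quad\text{for all }k.
\end{aligned}\tag{4.1}$$

The principal submatrices of $\mathbf{X}^{\rm ref}$ on the bags form a feasible point. The feasible set is compact because all diagonal entries are fixed.

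The next two lemmas are the arguments of [8, 9] and [3], in the form needed here.

LEMMA 4.1. *Let $\mathbf{W}$ have rows indexed by $V_k$ and $r>|A_k|+\sqrt{2m_k}$ columns. By solving linear equations, one can find a nonzero $\mathbf{\Delta}\in\mathbb{F}_r$ such that $\mathbf{W}\mathbf{\Delta}\mathbf{W}^*$ vanishes on $\mathcal{P}_k$.*

*Proof.* Put $r'=r-|A_k|$. Choose $\mathbf{Q}\in\mathbb{F}^{r\times r'}$ with independent columns such that the marked rows of $\mathbf{W}\mathbf{Q}$ are zero. We seek $\mathbf{\Delta}=\mathbf{Q}\mathbf{\Theta}\mathbf{Q}^*$ with $\mathbf{\Theta}\in\mathbb{F}_{r'}$. All entries involving a marked vertex then vanish. The remaining conditions amount to at most $m_k$ homogeneous real linear equations. The real dimension of $\mathbb{F}_{r'}$ is at least $r'(r'+1)/2>m_k$, so a nonzero solution exists. □

LEMMA 4.2. *Suppose that, for each $k$, the matrix $\mathbf{W}_k$ has $r$ columns and $\mathbf{W}_k\mathbf{W}_k^*$ agrees with $\mathbf{X}^{\rm ref}$ on $\mathcal{P}_k$. With one singular value decomposition per edge of $\mathcal{T}$, one can compute $\mathbf{U}\in\mathbb{F}^{n\times r}$ such that $\mathbf{U}\mathbf{U}^*$ agrees with $\mathbf{X}^{\rm ref}$ on the diagonal and on the edges of $\mathcal{G}$.*

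*Proof.* Root the tree and process it downward. Let $k$ have the parent $j$. Let $\mathbf{R}$ and $\mathbf{R}'$ consist of the rows of $\mathbf{W}_k$ and $\mathbf{W}_j$, respectively, that are indexed by $V_j\cap V_k$. This set is a clique in both torsos, so $\mathbf{R}\mathbf{R}^*=\mathbf{R}'\mathbf{R}'^*$. Hence $\mathbf{R}\mathbf{O}=\mathbf{R}'$ for some unitary matrix $\mathbf{O}$ over $\mathbb{F}$. It is found by minimizing $\|\mathbf{R}\mathbf{O}-\mathbf{R}'\|_F$ through a singular value decomposition of $\mathbf{R}^*\mathbf{R}'$. Replace $\mathbf{W}_k$ by $\mathbf{W}_k\mathbf{O}$.

The bags containing a vertex form a subtree, so at the end they all assign the same row to it. These rows form $\mathbf{U}$. The claim follows because every vertex and every edge lies in a bag. □

THEOREM 4.3. *Let $\mathbf{X}^{\rm ref}$ be any feasible point of (1.1), over $\mathbb{R}$ or $\mathbb{C}$. Let $\mathcal{T}$ be the marked decomposition computed in polynomial time by Theorem 3.5, and put*

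$$r=\min\{n,\lfloor\operatorname{cost}(\mathcal{T})\rfloor\}\le10^6\,(\operatorname{tw}(\mathcal{G})+1). \tag{4.2}$$

*a) For all weights $(\mathbf{T}_k)$ outside a set of measure zero, which may depend on $\mathbf{X}^{\rm ref}$, Optimization D has a unique solution, and each of its blocks has rank at most $r$. Gluing these blocks by Lemma 4.2 gives a solution of (1.1) of rank at most $r$.*

*b) A solution of (1.1) of rank at most $r$, agreeing with $\mathbf{X}^{\rm ref}$ on the diagonal and on the edges of $\mathcal{G}$, can be computed deterministically with polynomially many arithmetic operations and matrix factorizations.*

*c) Suppose that the entries of $\mathbf{X}^{\rm ref}$ have rational real and imaginary parts, and let $\varepsilon\in(0,1)$ be rational. In deterministic time polynomial in the input size and $\log(1/\varepsilon)$, one can compute $\mathbf{U}\in\mathbb{F}^{n\times r}$ with such entries for which*

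$$|(\mathbf{U}\mathbf{U}^*)_{uv}-X^{\rm ref}_{uv}|\le\varepsilon$$

*on the diagonal and on the edges of $\mathcal{G}$. In particular, $\mathbf{U}\mathbf{U}^*$ violates the $i$-th linear constraint of (1.1) by at most $\varepsilon\sum_{u,v}|(\mathbf{M}_i)_{uv}|$.*

*Proof.* We begin with Part (a). The support function of a compact convex set is differentiable almost everywhere. Hence almost every linear objective has a unique minimizer over the set, and this minimizer is an extreme point.

Suppose that a block $\mathbf{Y}_k$ of an extreme point of (4.1) has rank greater than $\operatorname{cost}(\mathcal{T})$. Write $\mathbf{Y}_k=\mathbf{W}\mathbf{W}^*$, where $\mathbf{W}$ has independent columns, and take $\mathbf{\Delta}$ from Lemma 4.1. For small $\delta>0$, the blocks $\mathbf{W}(\mathbf{I}\pm\delta\mathbf{\Delta})\mathbf{W}^*$ are feasible and distinct, and their average is $\mathbf{Y}_k$. This contradicts extremality. Every block therefore has a factor with $r$ columns, and Lemma 4.2 applies. The resulting matrix solves (1.1), since the linear constraints involve only the diagonal and the edges of $\mathcal{G}$.

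For Part (b), treat each bag separately. Start with a square factor $\mathbf{W}$ of the corresponding principal submatrix of $\mathbf{X}^{\rm ref}$. While $\mathbf{W}$ has more than $r$ columns, compute $\mathbf{\Delta}$ by Lemma 4.1 and divide it by an eigenvalue of largest absolute value. Then $\mathbf{I}-\mathbf{\Delta}$ is positive semidefinite and singular, so it equals $\mathbf{L}\mathbf{L}^*$ for a matrix $\mathbf{L}$ with one column fewer than $\mathbf{W}$. Replace $\mathbf{W}$ by $\mathbf{W}\mathbf{L}$. This preserves the entries of $\mathbf{W}\mathbf{W}^*$ on $\mathcal{P}_k$.

There are at most $n$ such steps in each of at most $n$ bags. Append zero columns where necessary, and apply Lemma 4.2.

For Part (c), we run the same algorithm with rounding. After rescaling $\mathbf{X}^{\rm ref}$ and $\varepsilon$ by a power of four, assume that the diagonal entries are at most one. Let $0<\eta<1/(2n)$ be a tolerance to be fixed below. The required matrix factorizations can be computed with any prescribed residual in time polynomial in the input size and the number of accurate bits, for instance by Jacobi's method [19].

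In each reduction step, solve the equations of Lemma 4.1 exactly for the current rational $\mathbf{W}$. Compute the normalization and $\mathbf{L}$ approximately, and round $\mathbf{W}\mathbf{L}$ to $O(\log(n/\eta))$ bits. This can be done so that the entries of $\mathbf{W}\mathbf{W}^*$ on $\mathcal{P}_k$ change by at most $\eta$. Indeed, the normalized $\mathbf{\Delta}$ has spectral norm one, and the rows of $\mathbf{W}$ keep norm at most two because $\mathcal{P}_k$ contains the diagonal. These errors only add up. Including the initial factorization, each $\mathbf{W}_k\mathbf{W}_k^*$ is thus within $2n\eta$ of $\mathbf{X}^{\rm ref}$ on $\mathcal{P}_k$.

In the gluing step, put $\mathbf{P}=\mathbf{R}\mathbf{R}^*$ and $\mathbf{P}'=\mathbf{R}'\mathbf{R}'^*$. Their entries differ by at most $4n\eta$. The matrices $\mathbf{R}^*\mathbf{R}'$ and $\mathbf{P}^{1/2}\mathbf{P}'^{1/2}$ have the same nonzero singular values, and so

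$$\begin{aligned}
\min_{\mathbf{O}}\|\mathbf{R}\mathbf{O}-\mathbf{R}'\|_F^2
&=\operatorname{trace}\{\mathbf{P}+\mathbf{P}'\}-2\|\mathbf{P}^{1/2}\mathbf{P}'^{1/2}\|_*\\
&\le\|\mathbf{P}^{1/2}-\mathbf{P}'^{1/2}\|_F^2\le\|\mathbf{P}-\mathbf{P}'\|_*\le4n^3\eta .
\end{aligned}$$

The middle inequality in the last line is the Powers–Størmer inequality [20]. After approximate minimization and rounding, the rows assigned to one vertex by adjacent bags therefore differ by $O(n^{3/2}\sqrt\eta)$. Since there are at most $n$ bags, any two rows assigned to one vertex differ by $O(n^{5/2}\sqrt\eta)$.

Form $\mathbf{U}$ by selecting one row for each vertex. The errors on the diagonal and on the edges are $O(n^{5/2}\sqrt\eta)$. Taking $\eta$ to be a sufficiently small constant multiple of $\varepsilon^2/n^5$ finishes the proof. □

Parts (a) and (b) use the decomposition only through its cost and its number of bags. If a decomposition of width $t$ is also available, marking all of its vertices gives cost $t+1$. Choosing the cheaper of the two yields rank at most

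$$\min\{t+1,\ 10^6(\operatorname{tw}(\mathcal{G})+1)\},$$

which never exceeds the rank bound of [1, Theorem 4.2(b)]. That theorem allows all nonzero weights on its pattern, whereas Part (a) excludes a set of weights of measure zero.

**5. Applications.** Both statements below use the arithmetic model of Theorem 4.3(b). Part (c) gives the corresponding approximate statements in the bit model.

**5.1. Semidefinite Relaxations.** Relaxations of sparse quadratic programs, such as the optimal power flow problem studied in [1], minimize a linear function $\operatorname{trace}\{\mathbf{M}_0\mathbf{X}\}$ over a set of the form (1.1).

COROLLARY 5.1. *Let $\mathcal{G}$ be the sparsity graph of $\mathbf{M}_0,\mathbf{M}_1,\dots,\mathbf{M}_p$. From any optimal solution, an optimal solution of rank at most $10^6(\operatorname{tw}(\mathcal{G})+1)$ can be computed with polynomially many operations.*

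*Proof.* Add the constraint $\operatorname{trace}\{\mathbf{M}_0\mathbf{X}\}\le\operatorname{trace}\{\mathbf{M}_0\mathbf{X}^{\rm ref}\}$, where $\mathbf{X}^{\rm ref}$ is the given optimal solution, and apply Theorem 4.3(b). □

**5.2. Euclidean Realizations of Graphs.** The same method lowers the dimension of a point configuration while keeping prescribed distances.

COROLLARY 5.2. *Given a graph $\mathcal{G}$ and a point of a Euclidean space for each vertex, one can compute, with polynomially many operations, points in dimension at most $10^6(\operatorname{tw}(\mathcal{G})+1)$ that have the same distances along all edges.*

*Proof.* Let $\mathbf{X}^{\rm ref}$ be the Gram matrix of the points. Apply Theorem 4.3(b) to the LMI that fixes its diagonal and edge entries, and take the rows of the factor $\mathbf{U}$ as the new points. The squared length of an edge $(u,v)$ is $X_{uu}+X_{vv}-2X_{uv}$, which is preserved. □

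**6. Conclusions.** A feasible point of a sparse LMI can be reduced to rank $O(\operatorname{tw}(\mathcal{G})+1)$ in polynomial time, exactly in real arithmetic with matrix factorizations and to any prescribed accuracy in the bit model. This holds even though tree decompositions of comparable width are NP-hard to find. The rank depends on the number of entries that must be preserved in each bag, and this number can be controlled efficiently once a small set of vertices is set aside. Two questions are left open: whether the constant in (4.2) can be brought close to one, and whether the treewidth in (4.2) can be replaced by the Gram dimension of [3].
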